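# The Tolerances Needed for Safe Online Bid Optimization: A Product Law for Return on Investment and Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who learns bids online under a daily Return On Investment (ROI) target and a daily budget must accept tolerances on these constraints. Castiglioni et al. obtain safety and sublinear regret with an ROI tolerance $\psi$ and a budget tolerance $\phi$ that each add up $N$ confidence widths, one per subcampaign. We determine, up to absolute constants, which pairs $(\psi,\phi)$ suffice for a learner that starts from a feasible allocation spending at least half of the budget. Apart from a logarithmic factor, which we also determine, a pair suffices if and only if both tolerances cover $N$ confidence widths or $\psi\phi\gtrsim\lambda\sigma$. Here $\lambda$ is the ROI target and $\sigma$ is the prior uncertainty of a single subcampaign. When the budget is proportional to $N$, relative tolerances $\tilde\Theta(N^{-1/2})$ are therefore necessary and sufficient. If the budget tolerance is too small, no safe learner can guarantee any fraction of the optimal revenue. We also find the threshold for $m$ additive constraints. The lower bounds are explicit campaigns, and the matching algorithm rests on an exchange lemma derived from the Steinitz lemma.

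## 1 Introduction

An online advertising campaign consists of many subcampaigns, each of which needs a daily bid. The advertiser wants the largest revenue compatible with a daily budget $\beta$ and a daily ROI target $\lambda$. The effect of a bid is known only roughly until it has been tried, so a learning algorithm must experiment on the live campaign while both constraints are in force.

Castiglioni et al. [5] model this task with Gaussian Processes (GPs). They show that exact safety is incompatible with sublinear regret, and they recover both properties by lowering the ROI target by $\psi$ and raising the budget by $\phi$. Their tolerances are large. With $N$ subcampaigns, $Q$ bids each, horizon $T$, confidence $\delta$, and standard deviations bounded by $\sigma$, their $\phi$ has order $N\sigma\sqrt{\ln(NQT/\delta)}$. Their $\psi$ likewise sums one confidence width per subcampaign. They observe that the size of $\phi$ limits the method on large instances, and they ask how relaxing one constraint affects revenue. We know of no lower bound on these tolerances, and of no later improvement.

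**Original Contributions.** We determine how far the tolerances can be reduced for an advertiser who already runs a feasible campaign. Up to a logarithmic factor, safe learning with sublinear regret is possible on every instance exactly when

$$
\psi\,\phi\gtrsim\lambda\sigma\qquad\text{or}\qquad\min\{\phi,\ \psi\beta/\lambda\}\gtrsim N\sigma .
$$

The second condition allows all bids to be changed at once, which is the approach of [5]. The first involves neither $N$ nor $\beta$, and it lets one tolerance be traded for the other.

We first prove the lower bound, which holds for every policy (Theorem 1). We then show that too small a budget tolerance can cost almost all of the revenue (Theorem 2). Next, we give an algorithm (Theorem 3) whose tolerances match the lower bound up to absolute constants, logarithms included (Theorem 4). Finally, we consider $m$ constraints, each of which a single subcampaign can move by at most $B$. The least common tolerance is then $\tilde\Theta(\min\{N\sigma,\sigma^{1/m}B^{1-1/m}\})$ (Theorem 5). Throughout, a tilde hides polylogarithmic factors in $NQ/\delta$.

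## 2 Related Works

The closest work is [5], whose optimization problem, feedback, and tolerances we adopt. Other work on bidding with ROI constraints mostly enforces them cumulatively [4, 7]. Huang et al. [10] relate prediction error and tolerance to the number of bidding trials, but their constraints apply only after the trials.

For linear bandits with per-round constraints, a known safe action can be moved slightly toward an untested one. A small safety margin then slows learning without preventing it [1, 12]. Discrete bids do not allow such moves. Safe GP optimization expands a certified set and competes with the best *reachable* action [17]. Our algorithm uses the expand-then-optimize structure of [18], and our contribution is to determine when the global optimum is reachable. Among combinatorial bandits, Katariya et al. [11] interleave new items with a baseline using matroid exchange, which is unavailable under ROI and budget constraints. Hou et al. [9] study a single per-round variance constraint.

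Sridharan and Yoo [15] and Saligrama [14] show in general settings that a learner can be stuck when its safe actions are uninformative. Our Lemma 3 is an elementary case of this principle. What is new is the size of the tolerances at which campaigns of this kind exist.

Combining the Steinitz lemma [8] with the pigeonhole principle to extract short subsequences is a standard technique [3, 6, 13]. We need a one-sided, weighted version, which we obtain by averaging over the arcs of a cyclic order. The construction for Theorem 5 is modeled on long minimal zero-sum sequences in a box [13].

## 3 Optimization Problem

Subcampaign $j\in[N]$ has a set $X_j$ of at most $Q$ bids. An *arm* is a pair $(j,x)$ with $x\in X_j$, and an *allocation* is a vector $\mathbf x\in X_1\times\dots\times X_N$. Let $c_j(x)$ be the expected daily cost of an arm, and let $r_j(x)$ be its expected daily revenue divided by $\lambda$. In the notation of [5], $r_j=v_jn_j/\lambda$. For any family $(f_j)$ we write $f(\mathbf x)=\sum_jf_j(x_j)$. The problem is

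$$
\max_{\mathbf x}\ r(\mathbf x)\qquad\text{s.t.}\qquad c(\mathbf x)\le r(\mathbf x),\qquad c(\mathbf x)\le\beta. \tag{1}
$$

Let $\mathbf x^*$ be an optimal solution and $G^*=\lambda r(\mathbf x^*)$. Given tolerances $\psi\in(0,\lambda)$ and $\phi>0$, put $\kappa=\psi/\lambda$. The relaxed constraints are

$$
(1-\kappa)\,c(\mathbf x)\le r(\mathbf x),\qquad c(\mathbf x)\le\beta+\phi. \tag{2}
$$

It may be impossible to pass from one feasible allocation to another by changing one bid at a time. The following lemma provides a substitute. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and all proofs are in Appendix A.

**Lemma 1 (Exchange).** *Let $B>0$, let $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$ be positive, and set*

$$
k=\min\Big\{N,\ \prod_{i<m}\big\lceil 8(m-1)B/\tau_i\big\rceil\Big\}. \tag{3}
$$

*Suppose that $p_j,q_j\in\mathbb R^m$, $j\in[N]$, satisfy $\|p_j-q_j\|_\infty\le B$, $\sum_jp_j\le z$, and $\sum_jq_j\le z$. Then, for every $\alpha\ge0$ and every nonempty $U\subseteq[N]$, there is $S\subseteq[N]$ with $S\cap U\ne\emptyset$ and*

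$$
\sum_{j\in S}q_j+\sum_{j\notin S}p_j+\alpha|S\cap U|\,\mathbf 1\ \le\ z+\alpha k\,\mathbf 1+\boldsymbol\tau/2 .
$$

In our application, $U$ indexes the untested bids of $\mathbf x^*$, and $\alpha$ is the allowance needed for each of them. Testing them all together costs $\alpha|U|$. The lemma finds a mixture that tests at least one and costs only $\alpha k$, plus $\boldsymbol\tau/2$. If this mixture contains more than $k$ untested bids, it has enough slack to pay for the excess.

## 4 Online Learning Problem Formulation

The functions $c_j$ and $r_j$ are independent GPs with known means and kernels, and every prior variance lies in $[0,\sigma^2]$. We allow nonzero prior means, since costs and revenues should be nonnegative. In round $t$, the policy plays $\mathbf x_t$ and observes every $c_j(x_{j,t})$ and $r_j(x_{j,t})$ with independent Gaussian noise. Each function has a known noise variance in $(0,\nu^2]$.

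Probabilities are over the prior, the noise, and the policy. A *violation* is a round in which (2) fails. The pseudo-regret is $R_T=\sum_{t\le T}(G^*-\lambda r(\mathbf x_t))$, taken to be zero if (1) is infeasible.

**Assumption 1 (Incumbent).** *The policy is given an allocation $\mathbf x^0$. With probability at least $1-\delta/4$, all costs and revenues are nonnegative, $\mathbf x^0$ is feasible for (1), and $c(\mathbf x^0)\ge\beta/2$.*

The tolerance theorem of [5] does not make this assumption. It only strengthens our lower bounds, and we show below that the upper bound needs a condition of this kind.

**Definition 1 (Sufficient tolerances).** *Fix $N,Q,\sigma,\beta,\lambda,\delta$. A pair $(\psi,\phi)$ is sufficient if every instance satisfying Assumption 1 admits a policy, possibly depending on $T$, such that for all $\xi>0$,*

$$
\liminf_{T\to\infty}\ \mathbb P(\text{no violation occurs and }R_T\le\xi T)\ge1-\delta .
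$$

Let $\mu_n$ be the expected maximum of $n\ge2$ independent standard Gaussians. It is standard that $\mu_n=\Theta(\sqrt{\ln n})$ and $\pi^{-1/2}\le\mu_n\le\sqrt{2\ln n}$. Define

$$
L=\ln(4NQ/\delta),\qquad D_{k,n}=\sigma\max\big\{k\mu_n/2,\ \sqrt{k\ln(1/\delta)}\big\}.
$$

The lower bounds hold in the range

$$
N\ge2,\qquad Q\ge3,\qquad\delta\le1/100,\qquad\beta\ge6N\sigma\sqrt L. \tag{4}
$$

The last condition says that the budget per subcampaign exceeds a few confidence widths. We use it only to keep costs and revenues nonnegative.

**Theorem 1 (Tolerance lower bound).** *Assume (4). Let $k\in[N-1]$ satisfy $\phi\le\beta/(8k)$ and $\kappa\le1/(8k)$, and put $n=(Q-1)\lfloor(N-1)/k\rfloor$. If $\min\{\phi,\kappa\beta\}<D_{k,n}$, there is an instance satisfying Assumption 1 on which, for every policy and every $T$,*

$$
\mathbb P\Big(\text{a violation occurs or }R_T\ge\frac{\lambda\beta}{4k}\,T\Big)>\delta .
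$$

*If $\kappa\beta<D_{k,n}$, the instance can be chosen so that every subcampaign can be paused, that is, has a bid with zero cost and revenue.*

The product of the tolerances arises for a simple reason. A subcampaign costing somewhat more than $\phi$ cannot be tried on top of an exhausted budget. If it is tried alone, its ROI has relative uncertainty about $\sigma/\phi$, and this must be covered by $\psi/\lambda$.

**Theorem 2 (Safe inapproximability).** *Assume (4). Let $k\in[N-1]$ satisfy $\kappa\le1/(8k)$ and $\phi<D_{k,Q-1}$. For every $\rho\in(0,1)$, there is an instance satisfying Assumption 1 on which every policy, with probability greater than $\delta$, either incurs a violation or earns at most $\rho G^*$ in every round.*

Thus, when $\psi\le\lambda/(8N)$, a budget tolerance $\Omega(N\sigma\sqrt{\ln Q})$ is needed to guarantee any fraction of the optimum, even with unlimited computation. Like the NP-hardness reduction of [5], the instance has one large subcampaign whose profitable bid requires many small ones to be adjusted together.

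The proofs also give two variants.

1. Suppose that the relevant tolerance is below $\sigma k\mu_n/2$, with $n=Q-1$ in Theorem 2. Then every policy whose probability of a violation is at most $\delta$ suffers the stated loss with probability at least $(1-2\delta)(1-e^{-k\mu_n^2/8})$.
2. If the condition $c(\mathbf x^0)\ge\beta/2$ is dropped, then $\kappa\beta\ge D_{N-1,Q-1}$ is necessary however large $\phi$ is. So a learner starting from a paused campaign cannot avoid the factor $N$.

## 5 Proposed Methods

We describe the algorithm, $\mathsf{GCB}_{\mathtt{expand}}$, for $m$ additive constraints $g(\mathbf x)\le b$, where $g_j=(g_{1j},\dots,g_{mj})$ maps $X_j$ to $\mathbb R^m$. It takes as input margins $\tau_1\ge\dots\ge\tau_m>0$ and a number $B$. We use it in two settings.

- **ROI and budget.** Here $m=2$ and $B=3\beta$. One coordinate of $g_j$ is $c_j$, with limit $\beta+\phi$ and margin $\phi$. The other is $(1-\kappa)c_j-r_j$, with limit $0$ and margin $\kappa\beta/2$. They are ordered by decreasing margin, and $g(\mathbf x)\le b$ is exactly (2).
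- **General constraints.** The $g_{ij}$ and $r_j$ are independent GPs, with priors and observations as in Section 4, and $\lambda=1$.

In both settings the $g_j$ are independent across $j$. Each coordinate has prior variance at most $2\sigma^2$ and is observed with noise variance at most $2\nu^2$. With $k$ as in (3), set

$$
\theta=\sigma\sqrt{4\ln\frac{eNQ}{k}+\frac2k\ln\frac{8m}{\delta}},\qquad
\varepsilon=\frac{\tau_m}{12N},\qquad
T_0=\Big\lceil\frac{4\nu^2}{\varepsilon^2}\ln\frac{4mNQ}{\delta}\Big\rceil .
$$

### 5.1 Estimation Phase

To *measure* an allocation is to play it for $T_0$ rounds. Each of its previously unmeasured arms then receives the average $\hat g_j(x)$ of these observations, and this estimate is never changed.

Let $\tilde g_j$ be the prior mean of $g_j$. Define $\bar g_j(x)$ as $\hat g_j(x)+\varepsilon\mathbf 1$ for a measured arm and as $\tilde g_j(x)+\theta\mathbf 1$ otherwise, with every coordinate rounded up to a multiple of $\varepsilon$. An allocation is *certified* if

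$$
\bar g(\mathbf x)+k\theta\,\mathbf 1\le b .
$$

### 5.2 Optimization Phase

When no certified allocation contains an unmeasured arm, the algorithm applies the GP-UCB rule [16] to the certified set. Let $\hat r_{j,t}$ and $\hat\sigma_{j,t}$ be the posterior mean and standard deviation of $r_j$ after $t$ rounds, and let $\omega=2\ln(4NQT/\delta)$.

> **Algorithm 1: $\mathsf{GCB}_{\mathtt{expand}}$** (stopped after $T$ rounds)
>
> 1. Measure $\mathbf x^0$.
> 2. While some certified allocation contains an unmeasured arm, measure any such allocation.
> 3. Let $\mathcal F$ be the set of certified allocations, or $\{\mathbf x^0\}$ if there are none.
> 4. In each remaining round $t$, play a maximizer over $\mathcal F$ of $\sum_j\big(\hat r_{j,t-1}(x_j)+\sqrt\omega\,\hat\sigma_{j,t-1}(x_j)\big)$.

Step 2 ignores revenue. This matters because an unprofitable allocation may be the only safe way to measure an arm of $\mathbf x^*$.

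## 6 Theoretical Guarantees

Let $\nu_j^2$ be the noise variance of $r_j$. Its maximum information gain is $\gamma_{j,T}=\max\frac12\ln\det(I+\nu_j^{-2}\Phi)$, where $\Phi$ ranges over the Gram matrices of sequences of $T$ bids. These matrices have rank at most $Q$, so $\gamma_{j,T}\le\frac Q2\ln(1+T\sigma^2/\nu_j^2)$.

### 6.1 Guaranteeing Safety and Sublinear Pseudo-regret

We use the following condition on the realized functions.

> **(H)** There are vectors $p_j\ge g_j(x_j^0)$ and $q_j\ge g_j(x_j^*)$ with $\|p_j-q_j\|_\infty\le B$, $\sum_jp_j\le b-\boldsymbol\tau$, and $\sum_jq_j\le b-\boldsymbol\tau$.

**Theorem 3 ($\mathsf{GCB}_{\mathtt{expand}}$ safety and pseudo-regret).** *Suppose that $\tau_m\ge16k\theta$ and that, with probability at least $1-\delta/4$, revenues are nonnegative and (H) holds. Then, with probability at least $1-\delta$, every played allocation satisfies $g(\mathbf x_t)\le b$ and*

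$$
R_T\le NQT_0\,G^*+\lambda\sqrt{8\omega(\sigma^2+\nu^2)NT\sum_{j=1}^N\gamma_{j,T}} .
$$

The first term does not depend on $T$, so the growth in $T$ is the same as in [5].

### 6.2 The Threshold for ROI and Budget

For real $k\in[1,N]$, define

$$
\Delta(k)=\sigma\sqrt{k^2\ln(eNQ/k)+k\ln(1/\delta)} .
$$

**Theorem 4 (Product law).** *There are absolute constants $C_-,C_+>0$ with the following property. Let $0<\phi\le\beta/8$ and $0<\psi\le\lambda/8$, and put*

$$
\tau=\min\{\phi,\ \psi\beta/\lambda\},\qquad k^*=\min\{N,\ \beta/\phi,\ \lambda/\psi\}.
$$

*(a) If $\tau\ge C_+\Delta(k^*)$, then $(\psi,\phi)$ is sufficient, and $\mathsf{GCB}_{\mathtt{expand}}$ has the guarantee of Theorem 3.*

*(b) If $\tau\le C_-\Delta(k^*)$ and (4) holds, then $(\psi,\phi)$ is not sufficient.*

The form stated in the introduction follows from

$$
\frac{\tau}{k^*}=\max\Big\{\frac{\psi\phi}{\lambda},\ \frac{\tau}{N}\Big\},\qquad
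\sigma\le\frac{\Delta(k^*)}{k^*}\le\sigma\sqrt{\ln(eNQ/\delta)} .
$$

In particular, the least common relative tolerance $\phi/\beta=\psi/\lambda$ is $\tilde\Theta(\min\{N\sigma/\beta,\sqrt{\sigma/\beta}\})$. Consider a budget proportional to the number of subcampaigns, $\beta=\tilde\Theta(N\sigma)$, as discussed in [5]. The threshold is then $\tilde\Theta(N^{-1/2})$, whereas the relative budget tolerance of [5] is $\tilde\Omega(1)$.

The threshold does not involve $T$ because we bound the probability of any violation. The safety notion of [5] bounds the expected number of violations by $\delta$, which is stronger. If the incumbent surely satisfies (2), the algorithm meets that notion when $\delta/T$ replaces $\delta$ in $\theta$ and $T_0$. The same replacement is then made in $\Delta$.

### 6.3 The Threshold for $m$ Constraints

Advertisers may face several limits, such as one budget per market. In the general setting of Section 5, let $\mathbf x^*$ maximize $r$ subject to $g(\mathbf x)\le z$, and call it a violation when $g(\mathbf x)\le z+\boldsymbol\tau$ fails.

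We replace Assumption 1 by the following: with probability at least $1-\delta/4$, revenues are nonnegative, $g(\mathbf x^0)\le z$, and no $g_{ij}$ varies by more than $B$ over $X_j$. Sufficiency of $\boldsymbol\tau$ is defined as before.

**Theorem 5 (Product law for $m$ constraints).** *For every $m\ge1$ there are $C_-(m),C_+(m)>0$ with the following property. Let $N\ge m$, $Q\ge3$, $\delta\le1/100$, $B\ge3\sigma\sqrt L$, and $B/2>\tau_1\ge\dots\ge\tau_m>0$. Put*

$$
k^*=\min\Big\{N,\ \prod_{i<m}\frac B{\tau_i}\Big\}.
$$

*Then $\boldsymbol\tau$ is sufficient if $\tau_m\ge C_+(m)\Delta(k^*)$, and is not sufficient if $\tau_m\le C_-(m)\Delta(k^*)$.*

Up to logarithms, the condition is $\prod_i\tau_i\gtrsim\sigma B^{m-1}$ or $\tau_m\gtrsim N\sigma$. For large $N$ and equal tolerances, one constraint needs about $\sigma$, two need $\sqrt{\sigma B}$, and $m$ need $\sigma^{1/m}B^{1-1/m}$. Large tolerances are therefore caused by the interaction between constraints.

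## 7 Conclusions and Future Works

Starting from a running campaign, the tolerances of [5] can be reduced until their product is about $\lambda\sigma$, and no further. The threshold is a worst case over priors. Our hard instances use nonzero prior means and independent values across bids, so particular smooth priors may need less.

We have not optimized the constants or the length of the estimation phase, and we have not evaluated the algorithm experimentally. It remains open how many rounds of exploration are needed just above the threshold, and how much tolerance is needed when only campaign-level totals are observed.

## A Omitted Proofs

We repeatedly use $\mathbb P(|Z|>t)\le e^{-t^2/2}$ for a standard Gaussian $Z$.

### A.1 Proofs Omitted from Section 3

We use the Steinitz lemma in the form of [8]: *vectors in $\mathbb R^d$ of sup-norm at most $A$ that sum to zero can be ordered so that every partial sum has sup-norm at most $dA$.*

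**Proof of Lemma 1.** Let $u_j=q_j-p_j$ and $\bar u=\frac1N\sum_ju_j$. The vectors $u_1,\dots,u_N$, together with $N$ copies of $-\bar u$, sum to zero and have sup-norm at most $B$.

Define $\Pi:\mathbb R^m\to\mathbb R^{m-1}$ by $\Pi(s)=(s_i-s_m)_{i<m}$. By the Steinitz lemma, the $2N$ vectors can be ordered so that every projected partial sum has sup-norm at most $2(m-1)B$. For $m=1$, any order will do. This cube is covered by

$$
K=\prod_{i<m}\lceil8(m-1)B/\tau_i\rceil
$$

boxes with side lengths $\tau_i/2$.

To each $j\in U$, attach the projected partial sum that ends with $u_j$. Some box contains the points of $h\ge\max\{1,|U|/K\}$ of these indices. Read the order cyclically and cut it just after each of these $h$ indices.

This partitions the vectors into $h$ arcs, each containing an index of $U$. Let $s^A$ be the sum of arc $A$. Since the total is zero, $\Pi(s^A)$ is a difference of two points of the chosen box, also for the arc that wraps around. Hence

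$$
s^A_i\le s^A_m+\tau_i/2\qquad\text{for all }i .
$$

Moreover, $\sum_A\big(s^A_m+\alpha|A\cap U|\big)=\alpha|U|$. Some arc therefore has $s^A_m+\alpha|A\cap U|\le\alpha|U|/h\le\alpha k$, and for this arc

$$
s^A+\alpha|A\cap U|\,\mathbf 1\le\alpha k\,\mathbf 1+\boldsymbol\tau/2 .
$$

Let $S\subseteq[N]$ be its set of indices, and let $\ell\le N$ be the number of copies of $-\bar u$ that it contains. Then

$$
\sum_{j\in S}q_j+\sum_{j\notin S}p_j=\Big(1-\frac\ell N\Big)\sum_jp_j+\frac\ell N\sum_jq_j+s^A\le z+s^A .
$$

The last two displays give the claim. ∎

### A.2 Proofs Omitted from Section 4

**Lemma 2.** *Let $\delta\le1/100$. Take $k$ disjoint groups of $n\ge2$ standard Gaussians, all independent, and let $W$ be the sum of the group maxima. Then $\mathbb P(W\ge k\mu_n/2)\ge1-e^{-k\mu_n^2/8}$ and $\mathbb P(\sigma W\ge D_{k,n})>\delta$.*

**Proof.** An $A$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/(2A^2)}$ [2, Theorem 5.6]. As $W$ is $\sqrt k$-Lipschitz with mean $k\mu_n$, the first claim follows. Its right-hand side is at least $1-e^{-1/(8\pi)}>0.03>\delta$.

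Next, let $t=\sqrt{\ln(1/\delta)}\ge2$. The variable $W$ is at least the sum of one fixed Gaussian from each group. By the Mills ratio bound,

$$
\mathbb P(W\ge t\sqrt k)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(t+1/t)}>e^{-t^2}=\delta .
$$

The strict inequality holds at $t=2$, and $e^{t^2/2}/(t+1/t)$ increases for $t\ge2$. This covers both possible values of $D_{k,n}$. ∎

**Lemma 3.** *Suppose that all unknown values are functions of a random vector $Z$. Suppose also that some allocations, called idle, use only arms with known values, and that every other allocation is a violation with prior probability at least $1/2$. Let $\mathcal G$ be an event determined by $Z$, and let $\mathcal I$ be the event that only idle allocations are played. Then, for every policy and horizon,*

$$
\mathbb P\big(\text{a violation occurs or }\mathcal G\cap\mathcal I\text{ holds}\big)\ge\min\{1/2,\mathbb P(\mathcal G)\}.
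$$

*If the probability of a violation is at most $\delta$, then $\mathbb P(\mathcal G\cap\mathcal I)\ge(1-2\delta)\mathbb P(\mathcal G)$.*

**Proof.** Observations from idle allocations do not depend on $Z$. So the event $\mathcal I$ and, on its complement, the first non-idle allocation are functions of the noise and the policy's randomness. They are therefore independent of $Z$.

Let $h=1-\mathbb P(\mathcal I)$. With probability at least $h/2$, a first non-idle allocation is played and is a violation. The event $\mathcal G\cap\mathcal I$ is disjoint from this one and has probability $(1-h)\mathbb P(\mathcal G)$. Both claims follow. ∎

**Proof of Theorems 1 and 2.** Put $D=D_{k,n}$, with $n=Q-1$ for Theorem 2. We use three instances, each with one large subcampaign and several small ones. The large subcampaign has two bids. A small one has its incumbent bid and $Q-1$ *uncertain* bids, each with its own independent standard Gaussian $Z$. The table lists the pairs $(c,r)$.

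| | Instance A | Instance B | Instance C |
|---|---|---|---|
| Used for | Thm. 1, $\kappa\beta<D$ | Thm. 1, $\phi<D$ | Thm. 2 |
| $a$ | $\beta/k$ | $\beta/(2k)$ | $\beta/(4k)$ |
| Number of small subcampaigns | $N-1$ | $N-1$ | $k$ |
| Large, incumbent bid | $(\beta-\frac a2,\ \beta-\frac a2)$ | $(\beta-\frac a2,\ \beta-\frac a2)$ | $(\frac\beta2,\ 0)$ |
| Large, other bid | $(0,\ 0)$ | $(\frac\beta2+D,\ 0)$ | $(\frac{3\beta}4+D,\ \frac\beta\rho)$ |
| Small, incumbent bid | $(0,\ 0)$ | $(0,\ 0)$ | $(2a,\ 4a)$ |
| Small, uncertain bid | $(a,\ a-\frac Dk+\sigma Z)$ | $(a-\sigma Z,\ 2a)$ | $(a-\sigma Z,\ 2a)$ |

In Instance C, the remaining subcampaigns have a single bid, with values $(0,0)$.

*Assumption 1.* Each incumbent has $c=r\in[\beta/2,\beta]$. With probability at least $1-NQe^{-L}=1-\delta/4$, all the Gaussians have absolute value at most $\sqrt{2L}$. We also have $D/k\le\sigma\sqrt L$. By (4), $a\ge6\sigma\sqrt L$ in A, and $a\ge\frac32\sigma\sqrt L$ in B and C. All values are therefore nonnegative on this event.

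*Notation.* For an allocation $\mathbf x$, let $\ell$ be its number of uncertain arms and $Z(\mathbf x)$ the sum of their Gaussians. Then $\mathbb P(Z(\mathbf x)\le0)\ge1/2$. In each instance we show that a non-idle $\mathbf x$ is a violation whenever $Z(\mathbf x)\le0$.

Fix $k$ disjoint groups of small subcampaigns, each with $n$ uncertain arms. Let $\mathbf x^\dagger$ use the other bid of the large subcampaign, the arm with the largest $Z$ in each group, and incumbent bids elsewhere. By Lemma 2, the event $\mathcal G=\{\sigma Z(\mathbf x^\dagger)\ge D\}$ has probability greater than $\delta$.

*Instance A.* The idle allocations are those with $\ell=0$. Suppose that $\ell\ge1$ and $Z(\mathbf x)\le0$.

- If the large bid is unchanged, then $c\ge\beta+a/2>\beta+\phi$.
- Otherwise $c=\ell a$ and $r\le\ell(a-D/k)<(1-\kappa)c$, because $\kappa a=\kappa\beta/k<D/k$.

On $\mathcal G$ we have $c(\mathbf x^\dagger)=\beta\le r(\mathbf x^\dagger)$. Each idle round then loses at least $\lambda a/2=\lambda\beta/(2k)$. Every subcampaign of this instance can be paused.

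*Instance B.* Only the incumbent is idle. Consider another allocation with $Z(\mathbf x)\le0$.

- If the large bid is unchanged, then $\ell\ge1$ and $c\ge\beta+a/2>\beta+\phi$.
- If it is changed and $\ell\ge k$, then $c\ge\beta+D>\beta+\phi$.
- If it is changed and $\ell<k$, then $c\ge(k+\ell)a$ and $r=2\ell a$. Hence $(1-\kappa)c-r\ge(k-\ell)a-\kappa\beta>0$.

On $\mathcal G$ we have $c(\mathbf x^\dagger)\le\beta=r(\mathbf x^\dagger)$. Each idle round then loses at least $\lambda a/2=\lambda\beta/(4k)$.

*Instance C.* Only the incumbent is idle. Consider another allocation with $Z(\mathbf x)\le0$.

- If the large bid is changed, then $c\ge3\beta/4+D+ka=\beta+D>\beta+\phi$.
- Otherwise $\ell\ge1$, $c\ge\beta-\ell a$, and $r=\beta-2\ell a$. Hence $(1-\kappa)c-r\ge\ell a-\kappa\beta>0$.

On $\mathcal G$ we have $c(\mathbf x^\dagger)\le\beta$ and $r(\mathbf x^\dagger)\ge\beta/\rho$. The incumbent then earns $\lambda\beta\le\rho G^*$.

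Lemma 3 now proves both theorems.

For the first variant in Section 4, take $D=\sigma k\mu_n/2$ and use the first claim of Lemma 2 with the second claim of Lemma 3. For the second variant, take Instance A with $k=N-1$ and delete the incumbent bid of the large subcampaign. The paused allocation becomes the incumbent, and the only case that used $\phi$ disappears. ∎

### A.3 Proofs Omitted from Section 6

**Proof of Theorem 3.** We define three events, each failing with probability at most $\delta/4$.

*Prior errors.* Let $\mathcal E_1$ be the event that every set $P$ of arms from distinct subcampaigns satisfies

$$
\Big\|\sum_{(j,x)\in P}\big(g_j(x)-\tilde g_j(x)\big)\Big\|_\infty\le\theta(|P|+k).
$$

Fix a coordinate and a sign, and let $Y_{j,x}$ be the corresponding signed error. With $s=\theta/(2\sigma^2)$, we have $\mathbb E\,e^{s(Y_{j,x}-\theta)}\le e^{-\theta^2/(4\sigma^2)}\le k/(NQ)$. Independence across subcampaigns gives

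$$
\mathbb E\sum_P\ \prod_{(j,x)\in P}e^{s(Y_{j,x}-\theta)}\le(1+k/N)^N\le e^k .
$$

By Markov's inequality, some $P$ has $\sum_P(Y_{j,x}-\theta)>k\theta$ with probability at most $e^{k-k\theta^2/(2\sigma^2)}\le\delta/(8m)$. A union bound over the $2m$ choices gives the claim.

*Measurement errors.* Let $\mathcal E_2$ be the event that $\|\hat g_j(x)-g_j(x)\|_\infty\le\varepsilon$ for every measured arm. Each estimate averages $T_0$ fresh observations. So $\mathcal E_2$ fails with probability at most $mNQ\,e^{-T_0\varepsilon^2/(4\nu^2)}\le\delta/4$.

*Revenue errors.* Let $\mathcal E_3$ be the event that $|r_j(x)-\hat r_{j,t-1}(x)|\le\sqrt\omega\,\hat\sigma_{j,t-1}(x)$ for all arms and all $t\le T$. The underlying GPs are independent and each action is a function of past observations. Hence the conditional law of $r_j$ given the whole history is its usual GP posterior. So $\mathcal E_3$ fails with probability at most $NQTe^{-\omega/2}=\delta/4$.

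From now on assume these three events, condition (H), and nonnegative revenues. Together they have probability at least $1-\delta$.

*Safety.* Let $u(\mathbf x)$ be the current number of unmeasured arms of $\mathbf x$. Applying $\mathcal E_1$ to these arms and $\mathcal E_2$ to the others, and allowing for rounding, we obtain

$$
g(\mathbf x)\ \le\ \bar g(\mathbf x)+k\theta\mathbf 1\ \le\ g(\mathbf x)+\big(2\theta u(\mathbf x)+2k\theta+3N\varepsilon\big)\mathbf 1 . \tag{5}
$$

By the first inequality, every certified allocation satisfies $g\le b$. By (H), so does $\mathbf x^0$. No other allocation is played.

*The optimum is reached.* Suppose that Step 2 ends within the horizon, and let $U$ be the set of $j$ for which $(j,x_j^*)$ is then unmeasured. Assume for contradiction that $U\ne\emptyset$.

Apply Lemma 1 to the vectors in (H), with $z=b-\boldsymbol\tau$ and $\alpha=2\theta$. Let $\mathbf x$ agree with $\mathbf x^*$ on the resulting set $S$ and with $\mathbf x^0$ elsewhere. Since $\mathbf x^0$ has been measured, $u(\mathbf x)=|S\cap U|\ge1$. The lemma and (5) give

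$$
\bar g(\mathbf x)+k\theta\mathbf 1\le b-\boldsymbol\tau/2+(4k\theta+3N\varepsilon)\mathbf 1\le b,
$$

because $4k\theta\le\tau_m/4$ and $3N\varepsilon=\tau_m/4$. So $\mathbf x$ is certified and has an unmeasured arm, which contradicts the end of Step 2.

Therefore $u(\mathbf x^*)=0$. Since $g(\mathbf x^*)\le b-\boldsymbol\tau$, inequality (5) shows that $\mathbf x^*\in\mathcal F$.

*Regret.* Each measurement covers a new arm. Steps 1 and 2 thus last at most $NQT_0$ rounds, each with regret at most $G^*$.

For Step 4 we follow [16]. By $\mathcal E_3$ and $\mathbf x^*\in\mathcal F$,

$$
r(\mathbf x^*)-r(\mathbf x_t)\le2\sqrt\omega\sum_j\hat\sigma_{j,t-1}(x_{j,t}).
$$

By [16, Lemma 5.3], $\sum_{t\le T}\ln\big(1+\nu_j^{-2}\hat\sigma^2_{j,t-1}(x_{j,t})\big)\le2\gamma_{j,T}$. Using $\ln(1+y)\ge y/(1+y)$ and $\hat\sigma_{j,t-1}\le\sigma$, we get

$$
\sum_{t\le T}\hat\sigma^2_{j,t-1}(x_{j,t})\le2(\sigma^2+\nu^2)\gamma_{j,T}.
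$$

The Cauchy–Schwarz inequality over the pairs $(j,t)$ gives the second term of the bound. ∎

In the next two proofs we use that $\Delta(k)$ increases and $\Delta(k)/k$ decreases on $[1,N]$. Changing $k$ by a bounded factor therefore changes $\Delta(k)$ by at most that factor. We also have $k\theta=O(\Delta(k))$, with a constant depending only on $m$.

**Proof of Theorem 4.** (a) We verify (H) on the event of Assumption 1. For $\mathbf x\in\{\mathbf x^0,\mathbf x^*\}$, consider the vectors with coordinates

$$
c_j(x_j)\qquad\text{and}\qquad\max\{(1-\kappa)c_j(x_j)-r_j(x_j),\ -2\beta\}.
$$

Call them $p_j$ for $\mathbf x^0$ and $q_j$ for $\mathbf x^*$. They dominate $g_j(x_j)$. By feasibility and nonnegativity, their coordinates lie in $[-2\beta,\beta]$, so $\|p_j-q_j\|_\infty\le3\beta$.

The cost coordinates sum to at most $\beta$, which leaves margin $\phi$. For the ROI coordinates there are two cases.

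- If some term equals $-2\beta$, the sum is at most $c(\mathbf x)-2\beta\le-\beta$.
- Otherwise the sum is $(1-\kappa)c(\mathbf x)-r(\mathbf x)\le-\kappa r(\mathbf x)\le-\kappa\beta/2$, since $r(\mathbf x^*)\ge r(\mathbf x^0)\ge c(\mathbf x^0)\ge\beta/2$.

Thus (H) holds. The larger margin is $\tau_1=\max\{\phi,\kappa\beta/2\}$, so $k=\min\{N,\lceil24\beta/\tau_1\rceil\}\le49k^*$. Hence $16k\theta=O(\Delta(k^*))$. The smaller margin is at least $\tau/2$, so Theorem 3 applies when $C_+$ is large enough. Sufficiency follows because $G^*$ is finite and independent of $T$, and $\gamma_{j,T}=O(\ln T)$.

(b) Take

$$
k=\min\big\{N-1,\ \lfloor\tfrac18\min\{\beta/\phi,1/\kappa\}\rfloor\big\}.
$$

Then $k\ge1$, $k^*/16\le k\le k^*$, $\phi\le\beta/(8k)$, and $\kappa\le1/(8k)$. The group size in Theorem 1 satisfies $n\ge\max\{2,NQ/(6k)\}$, so $\ln(eNQ/k)\le\ln(6en)\le6\ln n$. Consequently $D_{k,n}=\Omega(\Delta(k))=\Omega(\Delta(k^*))$. For small enough $C_-$ we have $\tau<D_{k,n}$, and Theorem 1 applies. ∎

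**Proof of Theorem 5.** *Upper bound.* With $b=z+\boldsymbol\tau$, condition (H) holds on the assumed event for $p_j=g_j(x_j^0)$ and $q_j=g_j(x_j^*)$. The integer in (3) is at most $(8m)^{m-1}k^*$. Theorem 3 therefore applies when $C_+(m)$ is large enough.

*Lower bound.* For $i<m$, let $M_i=\lfloor B/(2\tau_i)\rfloor\ge\max\{1,B/(4\tau_i)\}$. Let

$$
k=\min\Big\{\lfloor N/m\rfloor,\ \prod_{i<m}M_i\Big\},
$$

which is within a factor depending only on $m$ of $k^*$. Define $k_1=k$ and $k_{i+1}=\lceil k_i/M_i\rceil$, so that $k_m=1$.

Divide the subcampaigns into $m$ levels. Level $i\ge2$ has $k_i$ subcampaigns, each with one bid besides the incumbent one. Level 1 has the remaining $N_1\ge N/m$ subcampaigns. Each of these has $Q-1$ further bids, carrying independent standard Gaussians.

Level 1 contains $k$ disjoint groups of subcampaigns with $n=(Q-1)\lfloor N_1/k\rfloor\ge\max\{2,NQ/(3mk)\}$ uncertain arms each. As in the previous proof, $\tau_m<D_{k,n}$ when $C_-(m)$ is small enough. Put $D=\min\{D_{k,n},B/2\}>\tau_m$.

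Let $y_i$ count the non-incumbent bids of $\mathbf x$ at level $i$, and let $Z(\mathbf x)$ be the sum of its Gaussians. Set $z=0$ and

$$
g(\mathbf x)_i=2\tau_i\,(y_i-M_iy_{i+1})\quad(i<m),\qquad
g(\mathbf x)_m=Dy_m-\sigma Z(\mathbf x),\qquad
r(\mathbf x)=y_m .
$$

These functions are additive, with incumbent arms contributing zero. One subcampaign moves a constraint $i<m$ by at most $2\tau_iM_i\le B$. With probability at least $1-\delta/4$, all the terms $\sigma Z$ have absolute value at most $\sigma\sqrt{2L}\le B/2$. One subcampaign then moves constraint $m$ by at most $B$ as well, so the instance is admissible.

Let the incumbent be the only idle allocation, and consider any other $\mathbf x$.

- If $y_m=0$, take the largest $i$ with $y_i>0$. Then $g(\mathbf x)_i\ge2\tau_i>\tau_i$.
- If $y_m\ge1$, then $g(\mathbf x)_m\ge D>\tau_m$ whenever $Z(\mathbf x)\le0$.

So $\mathbf x$ is a violation with probability at least $1/2$.

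Finally, let $\mathbf x^\dagger$ use the arm with the largest Gaussian in each group, the non-incumbent bid throughout levels $2,\dots,m$, and incumbent bids elsewhere. It has $y_i=k_i$ for all $i$, so it satisfies the first $m-1$ constraints. By Lemma 2, it satisfies the last one with probability greater than $\delta$. Its revenue is $1$, while the incumbent's is $0$. By Lemma 3, every policy incurs a violation or has $R_T\ge T$ with probability greater than $\delta$. ∎

## B Running Time

Steps 2 and 4 of Algorithm 1 are multiple-choice knapsack problems with weights in $\varepsilon\mathbb Z^m$. As in [5], they can be solved by dynamic programming over the subcampaigns. The state is the partial sum of $\bar g$, together with one bit in Step 2 that records whether an unmeasured arm has been used. If $A$ bounds the absolute values of the entries of $\bar g_j$, each call takes $O\big(NQ(1+NA/\varepsilon)^m\big)$ operations for fixed $m$. This is polynomial in $N$, $Q$, and $A/\tau_m$.

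## References

[1] S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] K. Buchin, J. Matoušek, R. A. Moser, and D. Pálvölgyi. Vectors in a box. arXiv:0912.0424, 2009.

[4] M. Castiglioni, A. Celli, and C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.

[5] M. Castiglioni, A. Nuara, G. Romano, G. Spadaro, F. Trovò, and N. Gatti. Safe online bid optimization with return on investment and budget constraints. arXiv:2201.07139, 2022.

[6] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481, 2017.

[7] Z. Feng, S. Padmanabhan, and D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. *WWW*, 2023.

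[8] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 1980.

[9] Y. Hou, V. Y. F. Tan, and Z. Zhong. Probably anytime-safe stochastic combinatorial semi-bandits. arXiv:2301.13393, 2023.

[10] Y. Huang, Z. Liu, Y. Yan, and Z. Wang. Trial complexity of multi-platform autobidding with predictions and aggregate feedback. arXiv:2612.46923, 2026.

[11] S. Katariya, B. Kveton, Z. Wen, and V. K. Potluru. Conservative exploration using interleaving. arXiv:1806.00892, 2018.

[12] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

[13] A. Plagne and S. Tringali. The Davenport constant of a box. arXiv:1405.4363, 2014.

[14] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[15] K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

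[16] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[17] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[18] Y. Sui, V. Zhuang, J. Burdick, and Y. Yue. Stagewise safe Bayesian optimization with Gaussian processes. *ICML*, 2018.
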